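# Predictive Heterogeneity with Finite Label Sets: Duality and Optimal Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictive heterogeneity of Liu, Wu, Li and Cui (2023) is the largest gain in usable information that can be obtained by dividing a population into $K$ environments. It is defined by a non-concave maximization. We solve this maximization for classification with $c$ labels. For every data distribution, every predictive family containing the linear softmax classifiers, and every $K\ge 2c^2$, the optimal conditional information equals the value of an explicit convex program. For $K>2c$ it is within $\log\frac{K}{K-2c}$ of that value. The value can be estimated to fixed accuracy from $\tilde O(c)$ samples in any dimension.

For finite input sets and arbitrary $K$, we determine the heterogeneity of unrestricted predictors up to an additive $\log 3$, and show that some additive error is unavoidable in polynomial time unless P = NP. A similar formula holds for constrained families that can apply a hash mask, with a further error equal to the gain from ensembling. The same convex program gives the entanglement of assistance of every finite-dimensional state that is diagonal in a product basis.

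## 1 Introduction

Training data are usually pooled from several sources, and the source of each example is often unrecorded. When the sources follow different prediction rules, a model fitted to the pool can fail on minority groups and under distribution shift. Invariant learning (Arjovsky et al., 2019) addresses this when environment labels are known. Later methods try to infer the labels from the data (Creager et al., 2021; Liu et al., 2021).

Liu, Wu, Li and Cui (2023) gave this search an objective. They score a division of the population by how much it raises the information that the covariates $X$ carry about the label $Y$. The best score is called the *interaction heterogeneity* for Shannon information, and the *predictive heterogeneity* for information usable by a model family $\mathcal V$. They give general bounds, approximations in linear examples, and a gradient method without a global guarantee. The value of the optimum, the divisions that attain it, and its dependence on the number $K$ of environments were left undetermined.

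In this work we answer these questions for a finite label set of size $c$. The central object is the convex program

$$
J(P)=\min\Big\{\mathbb E\big[-\log\big(a(X)+b(Y)\big)\big]:\ a,b\ge 0,\ \sum_x a(x)+\sum_y b(y)\le 1\Big\}. \tag{1}
$$

Suppose that $\mathcal V$ contains the linear softmax classifiers. We prove that the largest conditional information is exactly $J(P)$, and that $2c^2$ environments attain it (Theorem 1). The estimation error of $J$ does not depend on the dimension (Theorem 5). For finitely supported data and $K$ much larger than $c$, a nearly optimal division can be found in polynomial time (Theorem 6).

For small $K$ the problem is NP-hard (Theorem 7). On finite input sets, however, the interaction heterogeneity is always within $\log 3$ of

$$
\mathbb E\min\{\log K,\ -\log p(Y|X),\ -\log p(X|Y)\}
$$

(Theorem 3). Under a closure condition on $\mathcal V$, a model's loss takes the place of $-\log p(Y|X)$, with error at most $\log 6$ plus what ensembling would gain (Theorem 4).

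These formulas also show what the measure responds to. Up to the stated errors, it is the unpredictability of the pooled data in both directions, capped at $\log K$. A large value therefore need not indicate distinct sub-populations.

## 2 Preliminaries on Usable Information and Heterogeneity

**Notations.** The pair $(X,Y)$ has law $P$ on $\mathcal X\times\mathcal Y$, where $\mathcal X\subseteq\mathbb R^d$ and $\mathcal Y=\{1,\dots,c\}$ with $c\ge2$. Logarithms are natural. An environment variable $\mathcal E$ takes finitely many values and is specified by a conditional law $q(k|x,y)$.

A model $f$ assigns a distribution $f[x]$ on $\mathcal Y$ to each input, and its loss is $L(f)=\mathbb E[-\log f[X](Y)]$. We write $\Omega$ for the family of all models, and $\mathcal V_{\rm lin}$ for the models $f[x]=\operatorname{softmax}(Wx+v)$ with unrestricted $W$ and $v$.

Every family below contains all strictly positive constant predictors. The definitions of Xu et al. (2020) and Liu et al. (2023) then read

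$$
H_{\mathcal V}(Y|X)=\inf_{f\in\mathcal V}L(f),\qquad I_{\mathcal V}(X\to Y)=H(Y)-H_{\mathcal V}(Y|X).
$$

The conditional versions $H_{\mathcal V}(Y|X,\mathcal E)$ and $I_{\mathcal V}(X\to Y|\mathcal E)$ average these quantities over environments, with a separate model in each.

**Definition (Predictive Heterogeneity; Liu et al., 2023).**

$$
\mathcal H^K_{\mathcal V}=\sup_{|\operatorname{supp}\mathcal E|\le K} I_{\mathcal V}(X\to Y|\mathcal E)-I_{\mathcal V}(X\to Y),\qquad \mathcal H^\infty_{\mathcal V}=\sup_K\mathcal H^K_{\mathcal V}.
$$

Requiring exactly $K$ environments gives the same value, because an environment can be split at random. The interaction heterogeneity is $\mathcal H^K_\Omega$, and its objective is

$$
I(X;Y|\mathcal E)-I(X;Y)=I(\mathcal E;X,Y)-I(\mathcal E;X)-I(\mathcal E;Y). \tag{2}
$$

## 3 The Value of Predictive Heterogeneity

### 3.1 An Exact Formula

A function $w(x,y)=a(x)+b(y)$ that is feasible in (1) is called a *cover*.

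**Theorem 1 (Duality).** *Let $P$ be any distribution on $\mathbb R^d\times\mathcal Y$, and let $\mathcal V\supseteq\mathcal V_{\rm lin}$.*

1. *For $K\ge2c^2$ the supremum over environments is attained, and*
$$\mathcal H^K_{\mathcal V}=\mathcal H^\infty_{\mathcal V}=J(P)-I_{\mathcal V}(X\to Y).$$
2. *For $K>2c$,*
$$0\le\mathcal H^\infty_{\mathcal V}-\mathcal H^K_{\mathcal V}\le\log\frac K{K-2c}.$$

The proof is in Appendix A. Intuitively, an optimal environment is a matching between groups of inputs and labels, and (1) is the dual covering problem. The groups can be taken to be intervals along one direction, which is why linear models suffice. The same argument applies to any network with an injective feature map and a free softmax layer.

Both thresholds have the right order for $\mathcal V=\Omega$. If $P$ has uniform marginals on $\mathcal Y\times\mathcal Y$, the optimal conditional information is $\log c$, and every optimal environment is uniform on a permutation. A generic such $P$ needs $(c-1)^2+1$ permutations, by a dimension count. For independent uniform $X$ and $Y$ we have $\mathcal H^\infty_\Omega=\log c$, whereas (2) gives $\mathcal H^K_\Omega\le\log K$.

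For finite $\mathcal X$ and $1\le K\le\infty$, define

$$
S_K=\mathbb E\min\{\log K,\ -\log p(Y|X),\ -\log p(X|Y)\}.
$$

**Corollary 2 (Basic Consequences).** *Assume that all labels have positive probability.*

1. *For finite $\mathcal X$, $\ S_\infty\le\mathcal H^\infty_\Omega\le S_\infty+\log2$.*
2. *For $\mathcal V\supseteq\mathcal V_{\rm lin}$, the bound $\mathcal H^\infty_{\mathcal V}\le H_{\mathcal V}(Y|X)$ of Liu et al. is an equality if and only if $\sum_yP(X=x|Y=y)\le1$ for every $x$.*
3. *If $X$ and $Y$ are bits, then $\mathcal E=X\oplus Y$ attains $\mathcal H^\infty_\Omega$.*

### 3.2 Interaction Heterogeneity for Every Number of Environments

**Theorem 3 (Arbitrary $K$).** *For finite $\mathcal X$, every $P$ and every finite $K$,*

$$
\big|\mathcal H^K_\Omega-S_K\big|\le\log3 .
$$

*A gain of at least $S_K-\log3$ is achieved by a uniform $\mathcal E$ that is independent of $X$ and independent of $Y$. Such an $\mathcal E$ is given by any vertex of an explicit polytope in $K|\operatorname{supp}P|$ variables.*

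The proof is in Appendix B. Up to a constant, the maximum is thus reached by environments that change only the dependence between $X$ and $Y$, with no covariate shift and no label shift.

### 3.3 Predictive Heterogeneity under Computational Constraints

Let $\mathcal X\subseteq\{0,1\}^d$, and encode the labels in binary. For a model $f$, put

$$
\mu_f(x,y)=\max\{1/K,\ f[x](y),\ p(x|y)\},\qquad S_K(f)=\mathbb E[-\log\mu_f(X,Y)].
$$

A *hash* $h(x,y)$ is an affine function modulo $K$ of the bits of $(x,y)$. Let $m=\lceil K\mu_f(x,y)\rceil$, and let $q_h(\cdot|x,y)$ be uniform on the residues $h(x,y),\dots,h(x,y)+m-1$. The *masked versions* of $f$ are

$$
f_{h,k}[x](y)\propto f[x](y)\,q_h(k|x,y),\qquad k\in\mathbb Z_K,
$$

with $f_{h,k}[x]=f[x]$ if the normalizer vanishes. Evaluating one takes a call to $f$, $c$ modular sums, and a table of the fewer than $Kc$ pairs with $p(x|y)>1/K$.

**Theorem 4 (Constrained Families).** *Suppose that $\mathcal V$ contains the constant predictors, a model $f$ of finite loss, and the masked versions of $f$. Let $\eta=L(f)-\inf_gL(g)$, where $g$ ranges over convex combinations of $K+1$ members of $\mathcal V$. Then*

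$$
\big|\mathcal H^K_{\mathcal V}-S_K(f)\big|\le\log6+\eta .
$$

The proof is in Appendix C.

The term $\eta$ is small at most model sizes. Consider nested families $\mathcal V_1\subseteq\mathcal V_2\subseteq\cdots$, each containing the masked versions and the $(K+1)$-fold mixtures of members of the previous one. Suppose that their optimal losses $L_j$ are attained. Apply the theorem to $\mathcal V_j$ and the best model of $\mathcal V_{j-1}$. Then $\eta\le L_{j-1}-L_{j+1}$, and these differences sum to at most $2\log c$. So $\eta\le1$ at all but $2\log c$ levels $j\ge2$, for every distribution.

### 3.4 PAC Guarantees

**Theorem 5 (Dimension-Free PAC Bound).** *Let $\hat P$ be the empirical law of $n$ independent samples from any $P$ on $\mathbb R^d\times\mathcal Y$. Put $\sigma=\log_2c$ and $t=\log(3/\delta)$. With probability at least $1-\delta$,*

$$
|J(\hat P)-J(P)|\le2\sigma\sqrt{\frac tn}+\frac{(\sigma+1)t+c\log\big(e^2c(n+1)^3\big)}n .
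$$

The proof is in Appendix D. In the setting of Theorem 1(1), the empirical predictive heterogeneity is $J(\hat P)-\hat I_{\mathcal V}(X\to Y)$. Its error is therefore at most the bound above plus the error of the pooled estimate $\hat I_{\mathcal V}$. Only this last error depends on $d$ or $\mathcal V$, and neither depends on $K$.

The rate is optimal up to logarithmic factors. When $X=Y$ we have $J(P)=H(Y)$. The minimax root mean squared error for entropy has order $\frac c{n\log c}+\frac{\log c}{\sqrt n}$ when $n\gtrsim c/\log c$ (Wu and Yang, 2016).

## 4 Algorithm

For a function $w$ with $w(X,Y)>0$ almost surely, define the *loads*

$$
r_w(x)=\mathbb E\frac{\mathbf 1\{X=x\}}{w(X,Y)},\qquad r_w(y)=\mathbb E\frac{\mathbf 1\{Y=y\}}{w(X,Y)}.
$$

We call $w$ *light* if all its loads are at most 1.

### 4.1 Optimization

Let $P$ have finite support, and let $N$ be the total number of inputs and labels that occur. Fix $K>2c$ and a number of passes $T$.

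1. Start from $a_0=b_0=1/N$. With $w_t=a_t+b_t$, update
$$a_{t+1}(x)=a_t(x)\,r_{w_t}(x),\qquad b_{t+1}(y)=b_t(y)\,r_{w_t}(y).$$
2. Put $w=\big(N\prod_{t<T}w_t\big)^{1/T}$.
3. Sort the inputs along a direction that separates them, and group them greedily into intervals $B$ of total load at most 1.
4. Join $B$ to $y$ by $\big\lceil(K-2c)\sum_{x\in B}p(x,y)/w(x,y)\big\rceil$ parallel edges, and properly colour the edges with $K$ colours.
5. Assign an example $(x,y)$ with $x\in B$ the colour of a uniformly random edge between $B$ and $y$.

### 4.2 Approximation Accuracy

**Theorem 6 (Global Guarantee).** *For every $\mathcal V\supseteq\mathcal V_{\rm lin}$, the output satisfies*

$$
I_{\mathcal V}(X\to Y|\mathcal E)\ge\sup_{\mathcal E'}I_{\mathcal V}(X\to Y|\mathcal E')-\frac{\log N}T-\log\frac K{K-2c}.
$$

With few environments and many labels, arbitrarily good accuracy is out of reach.

**Theorem 7 (Hardness).** *Given a finite probability table, with the number of labels part of the input, it is NP-hard to distinguish $\mathcal H^2_\Omega=\log2$ from $\mathcal H^2_\Omega\le\log2-10^{-6}$.*

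Both proofs are in Appendix E. Theorem 7 also applies to $\mathcal V_{\rm lin}$ on one-hot inputs, where usable and Shannon information coincide.

## 5 Examples

**Example: Spurious Attributes.** On Waterbirds and Colored MNIST, Liu et al. report two environments. In one, the background or colour agrees with the label, and in the other it disagrees. If $X$ is reduced to this binary attribute, Corollary 2(3) shows that the split is globally optimal. It is optimal for every joint law, including the one in which attribute and label are independent.

**Example: Choosing $K$.** Liu et al. suggest choosing $K$ where the growth of heterogeneity slows. The slope of $S_K$ as a function of $\log K$ is the probability that both $p(Y|X)$ and $p(X|Y)$ are below $1/K$. For independent uniform variables on $c$ values, the heterogeneity stays within $\log3$ of $\log\min(K,c)$ and is constant from $K=c$ on. Label noise alone can therefore produce such a bend.

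## 6 Related Work

The closest work in information theory is that of Li and El Gamal (2018). For finite alphabets, their *maximal interaction information* is $\mathcal H^\infty_\Omega$. They reduce it to environments in which $X$ and $Y$ determine each other, bound the number of environments by $|\mathcal X||\mathcal Y|+2$, and characterize when it vanishes. They also characterize when it is maximal if $H(X)=H(Y)$. For independent $X$ and $Y$, they prove the lower bound $S_\infty-\log2$ with marginal-preserving environments.

Their reduction can be read as the graph entropy of a line graph. For finite alphabets, $\mathcal V=\Omega$ and $K=\infty$, the value in Theorem 1 can be derived from it with the entropy-splitting theorem of Csiszár et al. (1990). We have not seen this consequence stated. Our proof is direct, covers arbitrary covariates and linear models, and bounds the number of environments independently of $\mathcal X$. The one-bit comparison in Corollary 2 resembles one for minimum entropy orientations (Cardinal et al., 2008).

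Rassouli et al. (2020) study variables that are independent of each coordinate of a dataset. They optimize by enumerating the vertices of a polytope, and bound conditional entropy by the logarithm of the size of a vertex's support. Theorem 3 uses a weighted form of that count, together with a vertex argument in the style of Lenstra et al. (1990).

Theorem 4 uses pairwise independent hashing (Carter and Wegman, 1979), and Theorem 5 uses sample compression (Littlestone and Warmuth, 1986). Step 1 of the algorithm is the portfolio update of Cover (1984), whose $O(1/T)$ convergence is due to Zhao (2021).

## 7 Discussion on Entanglement of Assistance

The same maximization has a quantum counterpart. The entanglement of assistance $A(\rho)$ of a bipartite state is the largest average entanglement entropy over its decompositions into pure states (DiVincenzo et al., 1998).

**Theorem 8 (Diagonal States).** *For finite $\mathcal X$ and $\rho=\sum_{x,y}p(x,y)|x,y\rangle\langle x,y|$, we have $A(\rho)=J(P)$.*

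The proof is in Appendix F. For two qubits, DiVincenzo et al. proved $A(\rho)\ge H(X|X\oplus Y)$ and reported numerical evidence of equality. Theorem 8 and Corollary 2(3) prove this equality.

They also found, by numerical search, a decomposition of value 1.5506 bits for the uniform law on the nine pairs of disjoint subsets of $\{1,2\}$. Take $a=b$ with values $0.3495$, $0.07525$ and $0$ on sets of size 0, 1 and 2. This cover gives the matching upper bound of 1.5506 bits.

## 8 Conclusion

For classification with at least $2c^2$ environments and a family containing the linear softmax models, heterogeneity maximization reduces exactly to the convex program (1). With fewer environments and finite inputs, the interaction heterogeneity has an explicit formula up to a constant. Theorems 3 and 4 are informative only when $\log K$ and the surprisals exceed their additive errors, and we have not determined the best constants. Continuous labels are not treated here.

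## Appendix A. Proof of Theorem 1 and Corollary 2

**Lemma 9.** *The minimum in (1) is attained. Every minimizer $w^*=a+b$ is light, and $a$ is nonzero at no more than $c$ points, all of which are atoms of $X$.*

*Proof.* The value is at most $\log c$, by taking $b=1/c$. For existence we may restrict $a$ to the countably many atoms of $X$. The feasible set is then compact under pointwise convergence, and the objective is lower semicontinuous by Fatou's lemma.

For any cover $w$ and $0<s\le1/2$, optimality gives

$$
\mathbb E\Big[\tfrac1s\log\big(1+s(w/w^*-1)\big)\Big]\le0 .
$$

The integrand is at least $-2$. Letting $s\to0$ and using Fatou's lemma,

$$
\mathbb E[w/w^*]\le1. \tag{3}
$$

Taking $w$ to be the indicator of an input or a label shows that $w^*$ is light. Moreover,

$$
1=\mathbb E[w^*/w^*]=\sum_xa(x)r_{w^*}(x)+\sum_yb(y)r_{w^*}(y).
$$

This forces $r_{w^*}(x)=1$ whenever $a(x)>0$. Finally, $\sum_xr_{w^*}(x)\le\mathbb E[1/w^*]=\sum_yr_{w^*}(y)\le c$. ∎

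**Lemma 10.** *Let $w$ be bounded and light. There is an $\mathcal E$ with at most $2c^2$ values such that*

$$
H_{\mathcal V_{\rm lin}}(Y|X,\mathcal E)=0,\qquad H(Y|\mathcal E)\ge\mathbb E[-\log w].
$$

*For $K>2c$ the same holds with at most $K$ values, if the lower bound is reduced by $\log\frac K{K-2c}$.*

*Proof.* **Step 1: grouping the inputs.** Let $X'$ be an independent copy of $X$. By Fubini's theorem, almost every $u\in\mathbb R^d$ satisfies

$$
\Pr(\langle u,X-X'\rangle=0,\ X\ne X')=0.
$$

Fix such a $u$ and put $U=\langle u,X\rangle$. On each event $\{U=t\}$ of positive probability, $X$ is almost surely constant. The measure $\nu(B)=\mathbb E[\mathbf 1\{U\in B\}/w]$ therefore has atoms of mass at most 1, and its total mass is at most $c$.

Cutting at quantiles partitions $\mathbb R$ into finitely many intervals of $\nu$-mass at most 1, with single points allowed as intervals. Merge adjacent intervals as long as this bound is preserved. At the end, any two adjacent intervals have total mass above 1, so at most $2c-1$ intervals remain.

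Put

$$
\pi(B,y)=\Pr(U\in B,Y=y),\qquad z(B,y)=\mathbb E[\mathbf 1\{U\in B,Y=y\}/w].
$$

All row and column sums of $z$ are at most 1. Conditional Jensen's inequality gives

$$
\sum\pi\log(z/\pi)\ge\mathbb E[-\log w]. \tag{4}
$$

**Step 2: matchings.** Suppose that $z'=\sum_k\lambda_k\mathbf 1_{M_k}$ is a convex combination of matchings between intervals and labels, and that $z'>0$ wherever $\pi>0$. Write $B$ for the interval containing $U$, and set

$$
q(k|X,Y)=\frac{\lambda_k\mathbf 1_{M_k}(B,Y)}{z'(B,Y)}.
$$

Given $\mathcal E$, the variables $B$ and $Y$ determine each other. Also,

$$
I(\mathcal E;B,Y)\le\mathbb E\log\frac{q(\mathcal E|X,Y)}{\lambda_{\mathcal E}}=\mathbb E[-\log z'(B,Y)].
$$

Hence

$$
H(Y|\mathcal E)=H(B,Y)-I(\mathcal E;B,Y)\ge\sum\pi\log(z'/\pi). \tag{5}
$$

By the Birkhoff–von Neumann theorem for substochastic matrices, we may take $z'=z$. By Carathéodory's theorem, $c(2c-1)+1\le2c^2$ matchings suffice.

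For $K>2c$, form the bipartite multigraph with multiplicities $\lceil(K-2c)z(B,y)\rceil$. Its degrees are at most $K$, so König's edge-colouring theorem splits it into $K$ matchings. Their average satisfies $z'\ge(1-2c/K)z$. In both cases, (4) and (5) give the entropy bound.

**Step 3: linear prediction.** Fix an environment. It matches intervals $B_1<\dots<B_m$ to distinct labels $y_1,\dots,y_m$. For $j<m$, choose $\theta_j$ with $\sup B_j\le\theta_j\le\inf B_{j+1}$. Let $\epsilon_j=-1$ if $\theta_j\in B_1\cup\dots\cup B_j$, and $\epsilon_j=1$ otherwise. For $\Lambda,\gamma>0$, define

$$
g_1=0,\qquad g_{j+1}(t)-g_j(t)=\Lambda(t-\theta_j)+\gamma\epsilon_j .
$$

Give $y_j$ the logit $g_j(U)$, and give every other label the logit $-\gamma$. This model lies in $\mathcal V_{\rm lin}$.

Let $t\in B_i$. The increments with $j\ge i$ are at most $\gamma$, and those with $j<i$ are at least $-\gamma$. So the loss at $t$ is at most $c\gamma+\log c$, uniformly in $\Lambda$. For all large $\Lambda$, the former increments are at most $-\gamma$ and the latter are at least $\gamma$. Every wrong logit is then at most $g_i(t)-\gamma$.

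By the reverse Fatou lemma, the expected loss has limit superior at most $\log(1+ce^{-\gamma})$ as $\Lambda\to\infty$. Now let $\gamma\to\infty$. ∎

*Proof of Theorem 1.* Let $w^*=a+b$ be an optimal cover, $Q$ the law of $(X,Y)$ in some environment, and $f$ any model. Then

$$
\mathbb E_Q\frac{f[X](Y)\,w^*(X,Y)}{Q(Y)}\le\sum_y\sup_xf[x](y)\,w^*(x,y)\le\sum_y\Big(\sum_xa(x)f[x](y)+b(y)\Big)\le1 .
$$

Jensen's inequality gives $H_Q(Y)+\mathbb E_Q\log f[X](Y)\le\mathbb E_Q[-\log w^*]$. Maximizing over $f$ and averaging over environments yields $I_{\mathcal V}(X\to Y|\mathcal E)\le J(P)$ for every $\mathcal E$.

By Lemma 9, $w^*$ is light. Lemma 10 applied to $w^*$ gives the lower bounds in both parts. ∎

The proof also shows that every bounded light $w$ satisfies $\mathbb E[-\log w]\le J(P)$.

*Proof of Corollary 2.*

1. The function $\max\{p(x),p(y)\}$ is light, and $(p(x)+p(y))/2$ is a cover. So $J(P)$ exceeds $\mathbb E[-\log\max\{p(X),p(Y)\}]$ by an amount in $[0,\log2]$. Now subtract $I(X;Y)$.

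2. Equality means that $J(P)=H(Y)$, that is, the cover $w=p(y)$ is optimal. By Lemma 9 and the observation above, this happens exactly when $w$ is light. Its label loads equal 1, and its input loads are $\sum_yP(X=x|Y=y)$.

3. Let $z=p/w^*$ on the support of $P$, and $z=0$ elsewhere. A diagonal and an off-diagonal entry always share a row or a column. Hence $\max(z_{00},z_{11})+\max(z_{01},z_{10})\le1$. By Gibbs' inequality,
$$J(P)=H(X,Y)+\mathbb E\log z\le H(X,Y)-H(X\oplus Y)=I(X;Y|X\oplus Y).\qquad∎$$

## Appendix B. Proof of Theorem 3

Let $s(x,y)=\min\{\log K,-\log p(y|x),-\log p(x|y)\}$, so that $S_K=\mathbb Es$.

**Lower bound.** Consider the polytope of nonnegative arrays $q(x,y,k)$ on $\operatorname{supp}P\times\{1,\dots,K\}$ with

$$
\sum_kq(x,y,k)=p(x,y),\qquad\sum_yq(x,y,k)=\frac{p(x)}K,\qquad\sum_xq(x,y,k)=\frac{p(y)}K .
$$

It contains $p(x,y)/K$. Each of its points defines a uniform $\mathcal E$ that is independent of $X$ and independent of $Y$.

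Let $q$ be a vertex. The columns of the constraint matrix indexed by $\operatorname{supp}q$ are linearly independent, so they contain a nonsingular square submatrix of full size. A nonzero term of its determinant assigns to each support point a distinct constraint in which that point appears.

Every constraint involving $(x,y,k)$ has right-hand side at least

$$
\beta(x,y)=\min\{p(x,y),\,p(x)/K,\,p(y)/K\}=p(x,y)\,e^{s(x,y)}/K .
$$

The right-hand sides of all constraints sum to 3. Hence $\sum_{\operatorname{supp}q}\beta\le3$, and Jensen's inequality gives

$$
\log3\ge\mathbb E_q\log(\beta/q)=H(\mathcal E|X,Y)-\log K+S_K=S_K-I(\mathcal E;X,Y).
$$

By (2), the gain of $\mathcal E$ equals $I(\mathcal E;X,Y)$, which is at least $S_K-\log3$.

**Upper bound.** For any $\mathcal E$ with at most $K$ values, the gain is $\mathbb E\log G$, where

$$
G=\frac{q(k|x,y)\,q(k)}{q(k|x)\,q(k|y)}.
$$

Put $R=q(k)/q(k|y)$, $R'=q(k)/q(k|x)$ and $D=1/(Kq(k|x))$. Each has expectation at most 1.

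We have $q(k|x)\ge p(y|x)q(k|x,y)$, the symmetric inequality for $q(k|y)$, and $q(k|x,y)\le1$. These give

$$
G\,p(y|x)\le R,\qquad G\,p(x|y)\le R',\qquad G/K\le RD .
$$

So $Ge^{-s}\le(R+R')\max(1,D)$. Since $\log\max(1,D)\le D/e$, the gain is at most $S_K+\log2+1/e<S_K+\log3$. ∎

## Appendix C. Proof of Theorem 4

We abbreviate $f[x](y)$ to $f$, and likewise for other models. The gain of $\mathcal E$ is

$$
H_{\mathcal V}(Y|X)-H_{\mathcal V}(Y|X,\mathcal E)-I(\mathcal E;Y).
$$

Since $L(f)-\eta\le H_{\mathcal V}(Y|X)\le L(f)$, it lies between $\Gamma(\mathcal E)-\eta$ and $\Gamma(\mathcal E)$, where

$$
\Gamma(\mathcal E)=\sup_{f_1,\dots,f_K\in\mathcal V}\mathbb E\log\frac{f_{\mathcal E}}f-I(\mathcal E;Y).
$$

**Upper bound.** Fix $f_1,\dots,f_K$. We may assume that $f_{\mathcal E}>0$ almost surely. Put

$$
\bar f=\frac1K\sum_kf_k,\qquad\tilde f=\sum_kq(k)f_k,\qquad R=\frac{q(k)}{q(k|y)},\qquad R''=\frac{q(k)f_k}{q(k|x,y)\tilde f}.
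$$

Both $R$ and $R''$ have expectation at most 1. The quantity to be bounded is $\mathbb E\log G$ with $G=Rf_k/f$.

Using $f_k\le1$, $f_k\le K\bar f$ and $q(k|y)\ge p(x|y)q(k|x,y)$, we get

$$
Gf\le R,\qquad G/K\le R\,\bar f/f,\qquad G\,p(x|y)\le R''\,\tilde f/f .
$$

Thus $G\mu_f\le3(R+R'')\,g/f$, where $g=(f+\bar f+\tilde f)/3$ is a mixture of $K+1$ members of $\mathcal V$. Since $\mathbb E\log(g/f)\le\eta$, it follows that $\Gamma(\mathcal E)\le S_K(f)+\log6+\eta$.

**Lower bound.** Choose the coefficients of $h$ independently and uniformly in $\mathbb Z_K$. Two distinct bit strings differ by $\pm1$ in some coordinate, so their hash values are independent and uniform. Draw $\mathcal E$ from $q_h$, and use the model $f_{h,k}$ in environment $k$.

Condition on $(X,Y)=(x,y)$, on $h(x,y)$, and on $\mathcal E=k$. Then $q_h(k|x,y)=1/m$. For every other pair $(x',y')$, the conditional mean of $q_h(k|x',y')$ is $1/K$. Since $K\mu_f\le m\le2K\mu_f$, two bounds follow:

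- The ratio $f/f_{h,k}=m\sum_{y'}f[x](y')q_h(k|x,y')$ has conditional mean at most $f+m/K\le3\mu_f$.
- The quantity $Kq_h(k|y)=K\sum_{x'}p(x'|y)q_h(k|x',y)$ has conditional mean at most $Kp(x|y)/m+1\le2$.

For each fixed $h$ we have $I(\mathcal E;Y)\le\mathbb E\log(Kq_h(\mathcal E|Y))$. By Jensen's inequality, the average of $\Gamma(\mathcal E)$ over $h$ is at least $S_K(f)-\log3-\log2$. Some $h$ achieves this bound. ∎

## Appendix D. Proof of Theorem 5

Let $w^*$ be optimal for $P$. Put $\xi_i=-\log w^*(X_i,Y_i)\ge0$, and let $\bar\xi$ be their average. Then $\mathbb E\xi_i=J(P)$ and $J(\hat P)\le\bar\xi$. Lemma 9 gives $\mathbb Ee^{\xi_i}\le c$.

By Jensen's inequality, $\mathbb Ee^{\xi_i/\sigma}\le c^{1/\sigma}=2$. Hence $\mathbb E\xi_i^j\le j!\,\sigma^j$ for all $j\ge1$. Bernstein's inequality gives, with probability at least $1-2e^{-t}$,

$$
|\bar\xi-J(P)|\le2\sigma\sqrt{t/n}+\sigma t/n. \tag{6}
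$$

It remains to bound $\bar\xi-J(\hat P)$. Put $\kappa=1+2c/n$. A *description* consists of indices $i_1,\dots,i_c\in\{1,\dots,n\}$ and vectors $\alpha,\beta\in\{0,1/n,\dots,1\}^c$ whose entries sum to at most $\kappa$ in total. It defines the function

$$
w(x,y)=\beta_y+\sum_j\alpha_j\mathbf 1\{x=X_{i_j}\}.
$$

There are at most $(n+1)^{3c}$ descriptions. By Lemma 9, an optimal cover for $\hat P$ has $a$ supported on at most $c$ sample points. Rounding its entries up shows that it is dominated by the function of some description.

Fix a description, and condition on the samples that it indexes. Since $w/\kappa$ is a cover, (3) shows that each remaining factor of $\prod_i(w/w^*)(X_i,Y_i)$ has mean at most $\kappa$. These factors are conditionally independent. Each of the at most $c$ indexed samples contributes a factor at most $\kappa e^{\xi_i}$. The product therefore has expectation at most $\kappa^nc^c\le(e^2c)^c$.

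Summing over descriptions,

$$
\mathbb E\,e^{n(\bar\xi-J(\hat P))}\le\big(e^2c(n+1)^3\big)^c .
$$

By Markov's inequality, with probability at least $1-e^{-t}$,

$$
n\big(\bar\xi-J(\hat P)\big)\le t+c\log\big(e^2c(n+1)^3\big).
$$

Combining this with (6) completes the proof. ∎

## Appendix E. Proof of Theorems 6 and 7

*Proof of Theorem 6.* The update keeps the total weight equal to $\mathbb E[w_t/w_t]=1$, so every $w_t$ is a cover. Let $v$ be an input or a label. Its weight starts at $1/N$ and never exceeds 1, so $\prod_{t<T}r_{w_t}(v)\le N$. By Hölder's inequality,

$$
r_w(v)\le N^{-1/T}\prod_{t<T}r_{w_t}(v)^{1/T}\le1 .
$$

Thus $w$ is light. Furthermore,

$$
\mathbb E[-\log w]=\frac1T\sum_{t<T}\mathbb E[-\log w_t]-\frac{\log N}T\ge J(P)-\frac{\log N}T .
$$

Steps 3–5 carry out the construction of Lemma 10, and Theorem 1 identifies $J(P)$ with the supremum. ∎

*Proof of Theorem 7.* We use the following consequence of Guruswami (2004). Given $m$ triples of elements, it is NP-hard to distinguish two cases: some 2-colouring leaves no triple monochromatic, or every 2-colouring leaves at least $m/25$ triples monochromatic.

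Add a new element to each triple, making it a quadruple. Let $d_v$ be the number of quadruples containing the element $v$. Let both $\mathcal X$ and $\mathcal Y$ be the set of all elements and quadruples. Put weight $d_v$ on $(v,v)$, and weight 1 on $(v,C)$ and on $(C,v)$ whenever $v\in C$. Divide by the total weight $12m$ to obtain $P$.

In the first case, the colouring extends to signs $\chi(v)=\pm1$ that sum to zero on every quadruple. Set $\mathcal E=-\chi(v)$ on $(v,v)$, and $\mathcal E=\chi(v)$ on $(v,C)$ and $(C,v)$. This variable is a function of $(X,Y)$ and is uniform given either coordinate. By (2), its gain is $\log2$, the largest possible.

Conversely, suppose that some $\mathcal E\in\{\pm1\}$ has gain at least $\log2-\varepsilon$, with $\varepsilon=10^{-6}$. By (2), the gain is at most $H(\mathcal E|X)-H(\mathcal E|X,Y)$, and likewise with $Y$ in place of $X$. Therefore

$$
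H(\mathcal E|X),\ H(\mathcal E|Y)\ge\log2-\varepsilon,\qquad H(\mathcal E|X,Y)\le\varepsilon .
$$

Let $\tau(x,y)$ be a most likely value of $\mathcal E$ given $(x,y)$. The last bound gives $\mathbb E|\mathcal E-\tau|\le2\varepsilon$. By Pinsker's inequality, both $\mathbb E\big|\mathbb E[\tau|X]\big|$ and $\mathbb E\big|\mathbb E[\tau|Y]\big|$ are at most $\gamma=\sqrt{2\varepsilon}+2\varepsilon<1/700$.

Define $\chi(v)=-\tau(v,v)$. The weighted sum of $\tau$ over row $v$ has absolute value twice the number of $C\ni v$ with $\tau(v,C)\ne\chi(v)$. So there are at most $6m\gamma$ such pairs $(v,C)$ in total. The sum of $\tau$ over a column $C$ is even, so it is nonzero for at most $6m\gamma$ quadruples.

Hence $\chi$ sums to zero on all but $12m\gamma<m/25$ quadruples. A quadruple with sum zero contains no monochromatic triple, which excludes the second case. ∎

## Appendix F. Proof of Theorem 8

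**Lower bound.** Apply Lemma 10 to an optimal cover. In each environment $k$, the label is then a function of the input. For independent uniform signs $\omega_{xy}$, put

$$
\psi_{k,\omega}=\sum_{x,y}\omega_{xy}\sqrt{P(x,y|\mathcal E=k)}\,|x,y\rangle .
$$

These pure states average to $\rho$. Since each $x$ occurs with only one $y$, the entanglement entropy of $\psi_{k,\omega}$ is $H(Y|\mathcal E=k)$. Thus $A(\rho)\ge H(Y|\mathcal E)\ge J(P)$.

**Upper bound.** Take a cover with $a,b>0$. Regard $a$ and $b$ as diagonal matrices, and put $M=a\otimes I+I\otimes b$. Let $\psi=\sum_{i\le r}\sqrt{\lambda_i}\,u_i\otimes v_i$ be any unit vector in Schmidt form, and complete $(u_i)$ and $(v_i)$ to orthonormal bases.

Let $D$ and $D'$ be diagonal in these bases, with uniform random signs that are independent except that $D_{ii}=D'_{ii}$ for $i\le r$. The unitary $W=D\otimes D'$ fixes $\psi$. Averaging $WMW$ removes the off-diagonal entries of $a$ and $b$ in these bases. Operator concavity of the logarithm gives

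$$
\langle\psi,(\log M)\psi\rangle\le\langle\psi,\log(\mathbb E\,WMW)\,\psi\rangle=\sum_i\lambda_i\log\big(\langle u_i,au_i\rangle+\langle v_i,bv_i\rangle\big)\le\sum_i\lambda_i\log\lambda_i .
$$

The last step is Gibbs' inequality, using $\operatorname{tr}a+\operatorname{tr}b\le1$.

Averaging over any pure-state decomposition of $\rho$ gives

$$
A(\rho)\le-\operatorname{tr}(\rho\log M)=\mathbb E[-\log(a(X)+b(Y))].
$$

Strictly positive covers approach the minimum in (1), so $A(\rho)\le J(P)$. ∎
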